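# Optimality of Non-Adaptive Experiments: An Exact Large-Deviation Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In which fixed-budget experiments can every measurement be chosen in advance at no cost in the error exponent? With two simple hypotheses this is always possible. With more, adaptivity is known to help in examples, but the models in which it helps have not been characterized. We give an exact criterion. Adaptivity raises the worst-case exponent if and only if the best non-adaptive design falls short of the exponent of the hardest two-hypothesis subproblem, and two batches then suffice. The criterion covers every finite testing problem with common supports, and it extends to compact composite models under an identification condition. For Gaussian observations and convex hypotheses, we show that adaptivity always closes at least half of the gap in sample complexity between these two benchmarks. The constant one half is sharp. Finally, we prove an instance-by-instance version for linear bandits. It implies that the only admissible non-adaptive designs for linear best-arm identification are two-level orthogonal factorial designs.

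## 1 Introduction

A learner who must decide between several hypotheses can often choose what to measure. This problem goes back to Chernoff (1959), and it is studied today as active hypothesis testing, controlled sensing, and pure exploration in structured bandits. A design that fixes all measurements in advance is easy to run in parallel and easy to analyze. It is therefore useful to know exactly when such a design gives nothing away.

With a fixed budget, the error probability decays exponentially, and there are three natural exponents:
$$E_{\rm na}\le E_{\rm ad}\le E_{\rm pair}.$$
The first is the best non-adaptive exponent, and the second is the best adaptive exponent. The third is the exponent of the hardest subproblem with only two hypotheses. The outer two have explicit formulas.

For two simple hypotheses, all three coincide (Hayashi, 2009; Nitinawarat et al., 2013). Nitinawarat et al. (2013) asked whether adaptivity can help with more hypotheses, and showed by an example that it can. Their general bounds on $E_{\rm ad}$ do not match, and they describe its characterization as hard even for three hypotheses. This leaves open which models have $E_{\rm ad}>E_{\rm na}$.

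We settle this question without computing $E_{\rm ad}$. If $E_{\rm na}=E_{\rm pair}$, adaptivity has no room to help. Theorem 4 shows that this is the only obstruction. In every other case, the following design beats all non-adaptive ones:

1. Spend most of the budget on the best non-adaptive design.
2. Find the most likely hypothesis and its most likely rival.
3. If they are nearly tied, spend the rest on the action that best separates them. Otherwise, keep the original design.
4. Decide by maximum likelihood.

We then ask how large the gain must be. For Gaussian observations, Theorem 6 gives
$$\frac1{E_{\rm ad}}\le\frac12\left(\frac1{E_{\rm na}}+\frac1{E_{\rm pair}}\right),$$
whatever the number of hypotheses, the number of actions, or the dimension.

Section 2 presents our designs, and Section 3 derives these two results. Section 4 classifies the admissible non-adaptive designs in linear bandits. Section 5 shows that the constant one half cannot be improved and that our main assumptions are needed.

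### 1.1 Problem formulation

There is a finite action set $\mathcal A$ and an unknown parameter $\theta\in\Theta$. In each of $T$ rounds the learner picks an action $a$ and observes a fresh draw from a law $P^a_\theta$ with density $f^a_\theta$. Integrals are taken against the corresponding dominating measures. At the end, the learner reports a guess $\hat z$ of an answer $z(\theta)$, which takes finitely many values and at least two.

Two parameters are *rivals* if their answers differ. *$M$-ary testing* is the case $\Theta=\{1,\dots,M\}$ and $z(\theta)=\theta$. A policy is *non-adaptive* if its actions, possibly random, are chosen before any data are seen. A *design* is a probability vector $w$ on $\mathcal A$.

**Definition 1 (Worst-case exponents).** Let
$$E_{\rm ad}=\liminf_{T\to\infty}-\frac1T\ln\ \inf_{\text{policies}}\ \sup_{\theta\in\Theta}\mathbb P_\theta\big(\hat z\ne z(\theta)\big).$$
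Define $E_{\rm na}$ in the same way, with the infimum restricted to non-adaptive policies.

**Assumption 1.** The set $\Theta$ is a compact metric space, and each answer class $\Theta_z=\{\theta:z(\theta)=z\}$ is closed. The densities $f^a_\theta(y)$ are positive and continuous in $\theta$, and $\int\sup_\theta f^a_\theta<\infty$.

For finite $\Theta$, this only requires that the laws under each action be mutually absolutely continuous. It also holds for regular exponential families on compact parameter sets.

For parameters $\theta_1,\dots,\theta_m$ and a probability vector $p$, put
$$H_a(p;\theta_1,\dots,\theta_m)=-\ln\int\prod_{j=1}^m(f^a_{\theta_j})^{p_j},\qquad H_w=\sum_a w_aH_a,$$
$$C_w(\theta_1,\dots,\theta_m)=\max_pH_w(p;\theta_1,\dots,\theta_m).$$
We write $C_a$ when $w$ is the point mass at $a$. Thus $C_a(\theta,\lambda)$ is the Chernoff information.

By Hölder's inequality and dominated convergence, $H_w$ is finite, nonnegative, concave in $p$, and jointly continuous. For $m=2$ we write $H_w(s;\theta,\lambda)$ for the weights $(1-s,s)$. This function vanishes at $s\in\{0,1\}$ and is smooth on $(0,1)$. Finally, define
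$$E(w)=\min_{\theta,\lambda\text{ rivals}}C_w(\theta,\lambda),\qquad E_{\rm pair}=\min_{\theta,\lambda\text{ rivals}}\ \max_aC_a(\theta,\lambda).$$

**Proposition 1.** *Under Assumption 1, $E_{\rm na}=\max_wE(w)$ and $E_{\rm ad}\le E_{\rm pair}$.*

For $M$-ary testing this is due to Nitinawarat et al. (2013, Theorems 1 and 2). Appendix A gives the routine extension.

### 1.2 Related work

The closest work is that of Nitinawarat et al. (2013), discussed above. Naghshvar and Javidi (2013) quantify the value of adaptivity when the sample size may be random. Kartik et al. (2022) study a fixed horizon with an inconclusive decision allowed. Komiyama et al. (2022) express the minimax exponent of best-arm identification as a limit of optimization problems over growing numbers of batches. To our knowledge, no explicit necessary and sufficient condition for $E_{\rm ad}>E_{\rm na}$ has been given.

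For unstructured bandits, the balanced design cannot be dominated with two Gaussian arms of equal variance (Kaufmann et al., 2016) or with two Bernoulli arms (Wang et al., 2024). Imbens et al. (2025) show that two batches dominate it with three or more Gaussian arms. Their Lemma 3 shows that a tie among several arms is costlier than a tie between two. Our Lemma 2 is a qualitative counterpart for general models and plays the same role. Degenne (2023) and Goldberger (2026) study a different benchmark, a non-adaptive design tuned to the true instance.

For linear bandits, Maiti et al. (2026) compare the orders of adaptive and non-adaptive sample complexity. Maynard-Zhang et al. (2026) use the fact that only comparisons between adjacent arms matter, as we do in Section 4.

Several of our tools have precedents. Switching to the two leading hypotheses appears in feedback coding (Burnashev and Yamamoto, 2008; Xiang and Kim, 2013) and in top-two sampling (Russo, 2020). Tempered posteriors are also used in feedback coding (Zigangirov, 1970; Nakiboğlu and Zheng, 2012). Capping exponential weights by an entropy projection comes from online learning (Warmuth and Kuzmin, 2008). Our version caps only the current leader, which makes the potential non-concave and yields the sharp constant.

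## 2 Runoff designs

Our first design has two batches. To handle infinite models, partition $\Theta$ into finitely many cells of diameter at most $\varepsilon$, each inside one answer class. Fix a representative of each cell, and put $f^a_U=\sup_{\theta\in U}f^a_\theta$. The *score* of a cell $U$ is the product of $f^a_U(y)$ over the observed pairs $(a,y)$. For finite $\Theta$, the cells can be singletons, and scores are then likelihoods.

> **Algorithm 1 (Two-batch runoff).** Input: a design $w$, a fraction $h\in(0,1)$, a tolerance $\gamma>0$, and a mesh $\varepsilon$.
>
> 1. Take $(1-h)T$ observations in proportions $w$. Let $L_U$ denote the scores.
> 2. Let $U_1$ be the cell with the highest score. Let $U_2$ be the highest-scoring cell with a different answer. Call their representatives $\mu$ and $\nu$.
> 3. If $L_{U_1}\le e^{\gamma T}L_{U_2}$, take $hT$ observations from an action maximizing $C_a(\mu,\nu)$. Otherwise, take them in proportions $w$.
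> 4. Report the answer of the cell with the highest score over both batches.

Sample counts are rounded down, which changes our bounds only by constant factors.

The tie test in step 3 matters. The map $w\mapsto C_w(\mu,\nu)$ is convex, so moving a small part of the budget to the pair's best action can *lower* that pair's exponent. We make the move only when the two hypotheses are level.

Our second design adapts in every round. We state it for a finite parameter set.

> **Algorithm 2 (Capped leader).** Input: a cap $s\in(0,1)$ and a temperature $\tau\ge1$. In each round:
>
> 1. Let $g$ be the distribution on $\Theta$ proportional to the likelihood raised to the power $1/\tau$. The *leader* is an answer $z$ maximizing $g(\Theta_z)$.
> 2. If the leader has mass at most $s$, set $p=g$. Otherwise, obtain $p$ from $g$ by rescaling the leader's class to mass $s$ and its complement to mass $1-s$.
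> 3. Play an action maximizing $H_a(p)=-\ln\int\prod_\theta(f^a_\theta)^{p_\theta}$.
>
> After the last observation, report the leader.

## 3 When adaptivity helps, and by how much

Call a design *identifying* if any two distinct parameters have different laws under some action in its support. Such a design has $E(w)>0$, by compactness. We first show that it cannot confuse two different rival pairs at once as cheaply as it confuses the hardest pair.

**Lemma 2 (Two ties cost more than one).** *Under Assumption 1, let $w$ be identifying. If $\{\theta,\lambda\}\ne\{\mu,\nu\}$ are two pairs of rivals, then $C_w(\theta,\lambda,\mu,\nu)>E(w)$.*

This slack lets us shorten the first batch. With an error exponent above $E(w)$, the first batch still reveals which pair needs further measurement.

**Lemma 3.** *Under Assumption 1, let $w$ be identifying with $E(w)<E_{\rm pair}$. Then there are $h,\gamma,\varepsilon$ for which the worst-case error exponent of Algorithm 1 exceeds $E(w)$.*

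Both lemmas are proved in Appendix B. They give our main result.

**Theorem 4 (Exact criterion).** *Let Assumption 1 hold. Suppose that the problem is $M$-ary testing, or that some maximizer of $E(w)$ is identifying. Then*
$$E_{\rm ad}>E_{\rm na}\quad\Longleftrightarrow\quad\max_w\min_{\theta,\lambda\text{ rivals}}C_w(\theta,\lambda)\ <\ \min_{\theta,\lambda\text{ rivals}}\max_aC_a(\theta,\lambda).$$
*When these conditions hold, a two-batch policy already has an exponent above $E_{\rm na}$.*

*Proof.* By Proposition 1, the condition on the right reads $E_{\rm na}<E_{\rm pair}$, and it is necessary. For sufficiency, apply Lemma 3 to an identifying maximizer.

In $M$-ary testing, $E_{\rm pair}>0$ implies that the uniform design has a positive exponent. Every maximizer therefore has a positive exponent too. Since all distinct parameters are rivals, every maximizer is identifying. ∎

The criterion is often easy to check. Since $C_w\le\sum_aw_aC_a$, the equality $E(w)=E_{\rm pair}$ forces every action used by $w$ to be a best action for the hardest pair. So if that pair has a unique best action, and an optimal non-adaptive design uses any other action, then adaptivity strictly helps.

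To measure the gain, we use a general lower bound on $E_{\rm ad}$. Let $\mathcal D_s$ be the set of distributions on $\Theta$ under which either every answer class has mass at most $s$, or some class has mass exactly $s$.

**Lemma 5 (Exponent of the capped-leader design).** *Let $\Theta$ be finite and let Assumption 1 hold. For every $s\in(0,1)$,*
$$E_{\rm ad}\ \ge\ \min_{p\in\mathcal D_s}\ \max_aH_a(p).$$
*Algorithm 2 guarantees any smaller exponent once $\tau$ is large enough.*

The proof is in Appendix C. The reciprocal of an exponent is the number of samples needed per unit of $\ln(1/\text{error})$. The next theorem compares these sample complexities.

**Theorem 6 (Adaptivity closes half the gap).** *Let $P^a_\theta=\mathcal N(X_a\theta,I)$ for known matrices $X_a$. Let the answer classes be disjoint compact convex subsets of $\mathbb R^d$, and suppose $E_{\rm na}>0$. Then*
$$\frac1{E_{\rm ad}}\le\frac12\left(\frac1{E_{\rm na}}+\frac1{E_{\rm pair}}\right).$$

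This includes $M$-ary Gaussian testing with arbitrary means: take the classes to be the standard basis vectors of $\mathbb R^M$.

*Proof.* Write $\beta=E_{\rm na}=E(w)$ and $b=E_{\rm pair}$, and set $s=\beta/(\beta+b)$. Let $p\in\mathcal D_s$ be finitely supported, with mean $\bar\theta$. Completing the square gives
$$H_a(p)=\tfrac12\sum_\theta p_\theta|X_a(\theta-\bar\theta)|^2,\qquad C_a(\theta,\lambda)=\tfrac18|X_a(\theta-\lambda)|^2,\qquad C_w(\theta,\lambda)=\sum_aw_aC_a(\theta,\lambda).$$
For each class of positive mass $m_z$, let $\theta_z$ be the conditional mean. It lies in $\Theta_z$ by convexity. By Jensen's inequality,
$$H_a(p)\ \ge\ \tfrac12\sum_zm_z|X_a(\theta_z-\bar\theta)|^2\ =\ 2\sum_{z\ne z'}m_zm_{z'}C_a(\theta_z,\theta_{z'}),\tag{1}$$
where the last sum is over ordered pairs.

Suppose first that every $m_z\le s$. Averaging (1) over $w$ gives
$$\max_aH_a(p)\ge2\beta\Big(1-\sum_zm_z^2\Big)\ge2\beta(1-s).$$

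Otherwise, one class has mass exactly $s$ and another has mass above $s$. Call them $z$ and $z'$, and keep only their terms in the middle expression of (1). This gives
$$H_a(p)\ge\tfrac s4|X_a(\theta_z-\theta_{z'})|^2=2sC_a(\theta_z,\theta_{z'}),$$
so $\max_aH_a(p)\ge2sb$.

By the choice of $s$, both bounds equal $B=2\beta b/(\beta+b)$.

Now fix $\varepsilon\in(0,1)$. Choose a finite net such that each $\theta$ has a net point $\theta'$ in its own class with $\max_a|X_a(\theta-\theta')|\le\varepsilon$. On the net, Lemma 5 gives policies with exponent arbitrarily close to $B$, or larger.

For any policy and any $k>1$, iterated conditioning gives $\mathbb E_{\theta'}[(d\mathbb P_\theta/d\mathbb P_{\theta'})^k]\le e^{k(k-1)T\varepsilon^2/2}$. Hölder's inequality with $k=1/\varepsilon$ then yields
$$\mathbb P_\theta(\text{error})\le e^{T\varepsilon/2}\,\mathbb P_{\theta'}(\text{error})^{1-\varepsilon}.$$
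Hence $E_{\rm ad}\ge(1-\varepsilon)B-\varepsilon/2$. Let $\varepsilon\to0$. ∎

## 4 Admissible designs in linear bandits

We now compare policies instance by instance, with no compactness and no separation between answers. The actions form a finite set $\mathcal X$ spanning $\mathbb R^d$, and action $x$ returns $\mathcal N(\langle x,\theta\rangle,1)$. Let $\mathcal Z$ be the vertex set of a polytope with at least two vertices. The answer is $z(\theta)=\arg\max_{z\in\mathcal Z}\langle z,\theta\rangle$, and $\Theta$ consists of all $\theta$ with a unique maximizer.

Best-arm identification is the case $\operatorname{conv}\mathcal Z=\operatorname{conv}\mathcal X$. Other choices give top-$m$ selection, thresholding, and ranking.

**Definition 2 (Admissibility).** A policy's exponent at $\theta$ is $e(\theta)=\liminf_T-\frac1T\ln\mathbb P_\theta(\hat z\ne z(\theta))$. As in Imbens et al. (2025), a policy is *admissible* if no policy has an exponent at least as large everywhere and strictly larger somewhere.

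Consider a design $w$ for which $M_w=\sum_xw_xxx^\top$ is nonsingular. We identify it with the policy that samples in proportions $w$ and reports the answer of the least-squares estimate. Let $e_w(\theta)$ be its exponent. The two-point benchmark is now
$$\bar e(\theta)=\inf_{\lambda\text{ rival of }\theta}\ \max_{x\in\mathcal X}\tfrac12\langle x,\theta-\lambda\rangle^2.$$

**Theorem 7 (Improvement wherever it is possible).** *Every policy whose exponent is positive on all of $\Theta$ satisfies $e\le\bar e$. For every nonsingular design $w$, there are $h\in(0,1)$ and a two-batch policy with*
$$\frac1{e(\theta)}\le\frac{1-h}{e_w(\theta)}+\frac h{\bar e(\theta)}\qquad\text{for all }\theta\in\Theta.$$
*Consequently, $w$ is admissible if and only if $e_w=\bar e$ on $\Theta$.*

The first assertion is the standard change-of-measure bound (Kaufmann et al., 2016). The second says that a single policy improves on $w$ at every instance where that bound leaves room. For best-arm identification, we can solve the equation $e_w=\bar e$ completely.

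**Theorem 8 (Only factorial designs are admissible).** *In linear best-arm identification, a nonsingular design $w$ is admissible if and only if, after an invertible linear change of coordinates,*
$$\operatorname{conv}\mathcal X=[c,1]\times[-1,1]^{d-1}\ \text{ for some }c\in[-1,1],\qquad\text{and}\qquad M_w=I.$$

These conditions force $w$ to be supported on $\{\pm1\}^d$ with orthogonal coordinates. When $c=1$, the first coordinate is an intercept, and $w$ is a balanced two-level orthogonal factorial design. The balanced A/B test is the case $d=2$. Three or more unstructured arms form a simplex, which is not a box, so we recover the inadmissibility result of Imbens et al. (2025). Both theorems are proved in Appendix D.

## 5 Examples

The examples build on one search problem. There are hypotheses and actions $1,\dots,M$, and action $a$ returns $\mathcal N(\mathbf 1\{a=\theta\},1)$. The upper bounds on $E_{\rm ad}$ use Lemma 9 of Appendix A, with reference law $Q^a=\mathcal N(0,1)$ for these actions. As there, $v$ denotes the realized sampling proportions and $D_v(\theta)=\sum_av_a\mathrm{KL}(Q^a\|P^a_\theta)$.

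**Example 1 (One half is sharp).** In the search problem, $C_w(i,j)=(w_i+w_j)/8$. Hence $1/E_{\rm na}=4M$ and $1/E_{\rm pair}=8$. Also $D_v(i)=v_i/2$, and the second smallest $v_i$ is at most $1/(M-1)$. Lemma 9 and Theorem 6 give
$$2M-2\ \le\ 1/E_{\rm ad}\ \le\ 2M+4.$$
For $M\ge3$, adaptivity therefore closes at most a fraction $(2M+2)/(4M-8)$ of the gap. This fraction tends to $1/2$.

**Example 2 (Common supports are needed).** Take $M=6$. Add an action $0$ that returns a blank with probability $e^{-1/10}$ and otherwise reveals $\theta$. Using only this action gives exponent $1/10$.

Let $Q^0$ be the point mass at the blank. Then $D_v(i)=v_0/10+v_i/2$, and at least two hypotheses have $v_i\le(1-v_0)/5$. So $E_{\rm ad}=E_{\rm na}=1/10$, although every pair can be separated with exponent $1/8$.

**Example 3 (Identification and convexity are needed).** Take $M=9$, and add a hypothesis $0$ under which all means vanish. The question is whether $\theta=0$. Add an action $0$ that returns $\mathcal N(\frac23\mathbf 1\{\theta\ne0\},1)$. Using only this action gives exponent $1/18$.

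Let $Q^0=\mathcal N(\frac13,1)$. Then $D_v(0)=v_0/18$ and $\min_{i\ge1}D_v(i)\le1/18$. So $E_{\rm ad}=E_{\rm na}=1/18<1/8=E_{\rm pair}$. Here the optimal design is not identifying, and one answer class is not convex.

## Appendix A. Proof of Proposition 1

We start with a standard change-of-measure bound, which does not need Assumption 1.

**Lemma 9.** *Let $S\subset\Theta$ be finite. Let $Q^a$ be laws with densities $q^a$ such that $\ln(q^a/f^a_\theta)\in L^2(Q^a)$ for all $a$ and all $\theta\in S$. Put $D_v(\theta)=\sum_av_a\mathrm{KL}(Q^a\|P^a_\theta)$. Suppose a policy's realized proportions $v$ always admit rivals $\theta,\lambda\in S$ with $\max\{D_v(\theta),D_v(\lambda)\}\le r$. Then its worst-case error is at least $e^{-Tr-c\sqrt T}/(2|S|)$, where $c$ does not depend on the policy or on $T$.*

*Proof.* Run the policy on data drawn from the laws $Q^a$. For $\theta\in S$, the quantity
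$$\sum_{t\le T}\ln\frac{q^{a_t}(Y_t)}{f_\theta^{a_t}(Y_t)}-TD_v(\theta)$$
is a sum of martingale differences with bounded variances. By Chebyshev's inequality, with probability at least $1/2$ all these quantities are at most $c\sqrt T$.

The reported answer is wrong for at least one of any two rivals. So on this event it is wrong for some $\theta\in S$ whose likelihood ratio against $Q$ is at least $e^{-Tr-c\sqrt T}$. Changing measure gives $\sum_{\theta\in S}\mathbb P_\theta(\text{error})\ge\frac12e^{-Tr-c\sqrt T}$. ∎

**Upper bounds.** Fix rivals $\theta,\lambda$ and $s\in(0,1)$, and let $q^a\propto(f^a_\theta)^{1-s}(f^a_\lambda)^s$. Since $s$ is interior, the log-likelihood ratios have all moments under $q^a$. Direct computation gives
$$\mathrm{KL}(Q^a\|P^a_\theta)=H_a(s)-sH_a'(s),\qquad\mathrm{KL}(Q^a\|P^a_\lambda)=H_a(s)+(1-s)H_a'(s).$$
Choose, separately for each $a$, an interior maximizer $s$ of $H_a$. Both divergences then equal $C_a(\theta,\lambda)$, and Lemma 9 gives $E_{\rm ad}\le E_{\rm pair}$.

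For a non-adaptive policy, condition on its most likely vector of action counts. This multiplies the error by at most $(T+1)^{|\mathcal A|}$. Pass to a subsequence along which the proportions converge to some $w$. Take the pair attaining $E(w)$, and use one interior maximizer $s$ of $H_w$ for all actions. Then $D_w(\theta)=D_w(\lambda)=E(w)$, and Lemma 9 gives $E_{\rm na}\le\max_wE(w)$.

**Achievability.** There is a function $\omega(\varepsilon)\to0$ such that
$$\int\prod_{j=1}^m(f^a_{U_j})^{p_j}\ \le\ \exp\big(-H_a(p;\theta_1,\dots,\theta_m)+\omega(\varepsilon)\big)\tag{2}$$
for all $a$, all $m\le4$, all weights $p$, and all sets $U_j\ni\theta_j$ of diameter at most $\varepsilon$. Otherwise, we could take a violating sequence with $\varepsilon\to0$ along which $p$ and the $\theta_j$ converge. Dominated convergence would then give a contradiction.

Now sample in proportions $w$ and report the answer of the highest-scoring cell. Suppose the truth lies in $U$ and a rival cell $V$ wins. Then the true density is at most $L_U=\min(L_U,L_V)\le L_U^{1-s}L_V^s$ for every $s\in[0,1]$. Integrate using (2), optimize over $s$, and sum over $V$. The exponent is at least $E(w)-\omega(\varepsilon)$. Let $\varepsilon\to0$. ∎

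## Appendix B. Proofs of Lemmas 2 and 3

Throughout, $\beta=E(w)>0$.

### B.1 Proof of Lemma 2

Among the four parameters, some $x$ has two distinct rivals $y$ and $y'$. If the pairs share a point, take $x$ to be that point. If they are disjoint, take $x=\mu$, which is a rival of $\nu$ and of at least one of $\theta,\lambda$. It suffices to show that $C_w(x,y,y')>\beta$.

Suppose not. Then $C_w(x,y)=C_w(x,y')=\beta$, with maximizers $s,s'\in(0,1)$. By symmetry, assume $r=s'/s\le1$. Put
$$\phi_a=(f^a_x)^{1-s}(f^a_y)^s,\qquad\psi_a=(f^a_x)^{1-s'}(f^a_{y'})^{s'}.$$
Averaging the two weight vectors and applying Cauchy–Schwarz gives
$$\beta\ \ge\ -\sum_aw_a\ln\int\sqrt{\phi_a\psi_a}\ \ge\ -\frac12\sum_aw_a\Big(\ln\int\phi_a+\ln\int\psi_a\Big)=\beta.$$
Equality forces $\phi_a\propto\psi_a$ for every $a$ in the support of $w$. The densities are positive, so we can solve for $f^a_y$ and normalize:
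$$f^a_y=(f^a_x)^{1-r}(f^a_{y'})^r\,e^{H_a(r;x,y')}\quad\text{almost everywhere}.$$

If $r=1$, then $y$ and $y'$ have the same laws on the support of $w$. This is impossible because $w$ is identifying.

If $r<1$, substitution gives
$$H_w(s;x,y)=H_w(s';x,y')-sH_w(r;x,y'),$$
so $H_w(r;x,y')=0$. But a nonnegative concave function on $[0,1]$ with a positive maximum is positive on $(0,1)$. This is again a contradiction. ∎

### B.2 Proof of Lemma 3

**Parameters.** Let $b=E_{\rm pair}$ and $b'=(\beta+b)/2$. Let $\mathcal K$ be the set of tuples $(\theta,\lambda,\mu,\nu,a)$ in which $(\theta,\lambda)$ and $(\mu,\nu)$ are rival pairs with
$$C_a(\mu,\nu)\ge b\qquad\text{and}\qquad C_a(\theta,\lambda)\le b'.$$
This set is compact, and on it the two pairs differ. By Lemma 2 and continuity, there is $\beta'>\beta$ such that $C_w(\theta,\lambda,\mu,\nu)\ge\beta'$ on $\mathcal K$. Fix $h\in(0,1)$ with $(1-h)\beta'>\beta$, and set $\gamma=h(b'-\beta)/2$.

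**Reduction.** Let $L'_U$ denote the scores computed from the second batch alone. If the truth lies in $U$ and a rival cell $V$ wins, the true density of the data is at most
$$\Lambda=\min(L_UL'_U,\ L_VL'_V).$$
There are finitely many cells. It therefore suffices to bound the integral of $\Lambda$ over each event that specifies $U_1$, $U_2$ and the outcome of the tie test.

Since $\Lambda$ is symmetric in $U$ and $V$, we may label them so that $U$ is a rival of $U_1$. Then
$$L_U\le L_{U_2}\le L_{U_1}\qquad\text{and}\qquad L_V\le L_{U_1}.$$
Let $\theta,\lambda,\mu,\nu$ be the representatives of $U,V,U_1,U_2$. In each case below we integrate with (2), at a loss of at most $\omega(\varepsilon)$ in the exponent. We also use the fact that a minimum is at most any weighted geometric mean.

**Case 1: a tie, and the chosen action has $C_a(\theta,\lambda)>b'$.** Here
$$\Lambda\le e^{\gamma T}\min(L_{U_1},L_{U_2})\min(L'_U,L'_V).$$
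The exponent is at least $(1-h)\beta+hb'-\gamma=\beta+\gamma$.

**Case 2: a tie, and the chosen action has $C_a(\theta,\lambda)\le b'$.** The action maximizes $C_a(\mu,\nu)$, so the tuple lies in $\mathcal K$. The integral of $\Lambda$ over the second batch is at most
$$e^{hT\omega(\varepsilon)}\min(L_U,L_V)=e^{hT\omega(\varepsilon)}\min(L_U,L_V,L_{U_1},L_{U_2}).$$
The exponent is at least $(1-h)\beta'>\beta$.

**Case 3: no tie.** Both batches use $w$, and $L_U\le e^{-\gamma T}L_{U_1}$. For any probability vector $(p_1,p_2,p_3)$,
$$\Lambda\le(L_UL_U')^{p_1+p_3}(L_VL_V')^{p_2}\le e^{-\gamma p_3T}\,L_U^{p_1}L_V^{p_2}L_{U_1}^{p_3}\,(L'_U)^{1-p_2}(L'_V)^{p_2}.$$
The exponent is therefore at least
$$J(\theta,\lambda,\mu)=\max_p\big\{\gamma p_3+(1-h)H_w(p;\theta,\lambda,\mu)+hH_w(p_2;\theta,\lambda)\big\}.$$

We claim that $J>\beta$. Let $s,s'\in(0,1)$ attain $C_w(\theta,\lambda)$ and $C_w(\theta,\mu)$. Both values are at least $\beta$, since both pairs are rivals. For small $\eta>0$, take
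$$p=(1-\eta)(1-s,\,s,\,0)+\eta(1-s',\,0,\,s').$$
Concavity gives $H_w(p;\theta,\lambda,\mu)\ge\beta$. Since $s$ is an interior maximum of a smooth function, $H_w((1-\eta)s;\theta,\lambda)\ge\beta-o(\eta)$. Hence $J\ge\beta+\gamma s'\eta-o(\eta)$, which proves the claim.

The function $J$ is continuous on the compact set of triples in which $\theta$ is a rival of both $\lambda$ and $\mu$. Its minimum there thus exceeds $\beta$.

In all three cases, the margin over $\beta$ does not depend on the partition. Choose $\varepsilon$ so that $\omega(\varepsilon)$ is smaller than each margin. ∎

## Appendix C. Proof of Lemma 5

Let $x\in\mathbb R^\Theta$ be the vector of negative log-likelihoods, so that $g\propto e^{-x/\tau}$. Define
$$W_z(x)=\min_{p':\,p'(\Theta_z)\le s}\Big\{\langle p',x\rangle+\tau\sum_\theta p'_\theta\ln p'_\theta\Big\},\qquad W(x)=\max_zW_z(x),$$
where $p'$ ranges over distributions. The expression in braces equals $\tau\,\mathrm{KL}(p'\|g)-\tau\ln\sum_\theta e^{-x_\theta/\tau}$.

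**The leader attains $W$.** Let $p$ be obtained from $g$ by capping class $z$ at $s$. For every feasible $p'$,
$$\mathrm{KL}(p'\|g)\ge\mathrm{KL}(p'\|p)+\mathrm{KL}(p\|g).\tag{3}$$
This is trivial if $g(\Theta_z)\le s$, since then $p=g$. Otherwise, $\ln(p/g)$ is a negative constant on $\Theta_z$ and a positive constant elsewhere. As $p'(\Theta_z)\le s=p(\Theta_z)$, we get $\sum p'\ln(p/g)\ge\sum p\ln(p/g)$, which is (3).

So $p$ attains $W_z(x)$. The value $\mathrm{KL}(p\|g)$ is zero when $g(\Theta_z)\le s$. Otherwise it is the binary divergence of $s$ from $g(\Theta_z)$, which increases with $g(\Theta_z)$. Hence the leader maximizes $W_z(x)$. Its capped distribution belongs to $\mathcal D_s$.

**One round.** Let $z$ be the leader and $p$ its capped distribution. Observing $y$ under action $a$ adds $\ell_\theta=-\ln f^a_\theta(y)$ to $x_\theta$. By (3) and the Gibbs variational formula,
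$$W(x+\ell)\ge W_z(x+\ell)\ge W(x)+\min_{p'}\big\{\langle p',\ell\rangle+\tau\,\mathrm{KL}(p'\|p)\big\}=W(x)-\tau\ln\sum_\theta p_\theta e^{-\ell_\theta/\tau},$$
where the minimum is now over all distributions. Integrating over $y$ gives
$$\int e^{-W(x+\ell)}\ \le\ e^{-W(x)}\int\Big(\sum_\theta p_\theta(f^a_\theta)^{1/\tau}\Big)^\tau.$$

The last integral is continuous in $p$, and it decreases to $e^{-H_a(p)}$ as $\tau\to\infty$. By Dini's theorem, the convergence is uniform on the simplex. Put $B=\min_{p\in\mathcal D_s}\max_aH_a(p)$. For the action played by Algorithm 2, the integral is then at most $e^{-B}+\epsilon_\tau$, where $\epsilon_\tau\to0$.

**The final decision.** Let $x_T$ be the final vector. If the leader $z$ is wrong for $\theta$, the point mass at $\theta$ is feasible in $W_z$. So $W(x_T)\le x_{T,\theta}$ on the error event. Since $W(0)\ge-\tau\ln|\Theta|$, integrating out the rounds in reverse order gives
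$$\mathbb P_\theta(\text{error})\le\int e^{-W(x_T)}\le|\Theta|^\tau\,(e^{-B}+\epsilon_\tau)^T.$$
Let $T\to\infty$ and then $\tau\to\infty$. ∎

## Appendix D. Proofs of Theorems 7 and 8

Choose coordinates in which $M_w=I$. For $z\in\mathcal Z$, let $K_z$ be the closed cone of parameters for which $z$ is optimal. A *wall* is a set $K_z\cap K_{z'}$, where $[z,z']$ is an edge of $\operatorname{conv}\mathcal Z$. The unit normal $u_F$ of a wall $F$ is parallel to that edge. The facets of $K_z$ are the walls of the edges at $z$, and every wall meets $K_z$ in a common face.

For $\theta$ in the interior of $K_z$, orient the normals of its facets inward. Put $D_F=\langle u_F,\theta\rangle$ and $D=\min_FD_F$. For each wall, define $\rho_F$ by linear programming duality, as in Elfving (1952):
$$\sqrt{\rho_F}=\min\Big\{\|\alpha\|_1:\sum_x\alpha_xx=u_F\Big\}=\max\big\{\langle u_F,\delta\rangle:|\langle x,\delta\rangle|\le1\ \text{for all }x\in\mathcal X\big\}.$$
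Every feasible $\delta$ has $|\delta|^2=\sum_xw_x\langle x,\delta\rangle^2\le1$. Hence $\rho_F\le1$, and
$$\rho_F=1\quad\Longleftrightarrow\quad|\langle u_F,x\rangle|\le1\ \text{for all }x\in\mathcal X.\tag{4}$$

The closure of the set of rivals of $\theta$ is the union of the half-spaces $\{\langle u_F,\cdot\rangle\le0\}$ over the facets $F$ of $K_z$. Gaussian tail asymptotics and the definition of $\rho_F$ give
$$e_w(\theta)=\frac{D^2}2,\qquad\bar e(\theta)=\min_F\frac{D_F^2}{2\rho_F}.\tag{5}$$

**Lemma 10.** *There is $\kappa>0$ such that $\operatorname{dist}(\theta-Du_F,\,G)\ge\kappa D$ for every $\theta\in\Theta$, every facet $F$ of its cone, and every wall $G\ne F$.*

*Proof.* Let $K$ be the cone of $\theta$. The point $y=\theta-Du_F$ lies in $K$. The set $G\cap K$ is a proper face of $K$ other than $F$, so it lies in a facet $F'\ne F$. Thus
$$\operatorname{dist}(y,G\cap K)\ge\langle u_{F'},y\rangle\ge D\big(1-\langle u_F,u_{F'}\rangle\big),$$
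and $\langle u_F,u_{F'}\rangle<1$.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $y\in K$, this gives $\operatorname{dist}(y,G\cap K)\le C\operatorname{dist}(y,G)$. There are finitely many choices of $K$, $F$ and $G$. ∎

### D.1 Proof of Theorem 7

**Upper bound.** Let $\lambda$ be a rival of $\theta$, and let $A$ be the event $\{\hat z=z(\lambda)\}$. The chain rule and data processing give
$$\tfrac T2\max_x\langle x,\theta-\lambda\rangle^2\ge\mathrm{KL}(\mathbb P_\lambda\|\mathbb P_\theta)\ge\mathbb P_\lambda(A)\ln\frac1{\mathbb P_\theta(A)}-\ln2.$$
If $e(\lambda)>0$, then $\mathbb P_\lambda(A)\to1$. Since $A$ is an error under $\theta$, we get $e(\theta)\le\bar e(\theta)$.

**The policy.** Let $T'=T-2|\mathcal X|$, and round all counts up.

1. Take $(1-h)T'$ observations in proportions $w$, and form the least-squares estimate $\hat\theta$.
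2. Let $G$ be a wall nearest to $\hat\theta$, and let $\alpha$ attain $\sqrt{\rho_G}$.
3. Take $hT'$ observations in proportions $|\alpha_x|/\|\alpha\|_1$. From their sample means, form $\hat m=\sum_x\alpha_x\bar Y_x$.
4. Report an optimal vertex for $\tilde\theta=\hat\theta+h(\hat m-\langle u_G,\hat\theta\rangle)u_G$.

The covariance of $\hat\theta$ is at most $I/((1-h)T')$. Given $G$, the variance of $\hat m$ is at most $\rho_G/(hT')$. We let the policy add independent Gaussian noise to each estimate so that these bounds are equalities. Then
$$\hat\theta=\theta+\frac{\xi}{\sqrt{1-h}},\qquad\hat m=\langle u_G,\theta\rangle+\zeta\sqrt{\rho_G/h},\qquad(\xi,\zeta)\sim\mathcal N(0,I_{d+1}/T').$$

**Analysis.** Let $R=|(\xi,\zeta)|$. We claim that, for small $h$ not depending on $\theta$, an error implies
$$R^2\ge\min_F\frac{D_F^2}{1-h+h\rho_F}.\tag{6}$$
This is immediate if $R>D/\sqrt{1-h}$, so assume otherwise. Both $\hat\theta-\theta$ and $\tilde\theta-\theta$ are then within $O(\sqrt h)D$ of $\xi$. Here and below, the implied constants are absolute.

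An error requires $\langle u_F,\tilde\theta-\theta\rangle\le-D_F$ for some facet $F$. Hence $\langle u_F,\xi\rangle\le-D_F+O(\sqrt h)D$. Together with $|\xi|\le D/\sqrt{1-h}$ and $D_F\ge D$, this yields
$$D_F-D=O(\sqrt h)D\qquad\text{and}\qquad|\xi+Du_F|^2=O(\sqrt h)D^2.$$
So $\hat\theta$ lies within $O(h^{1/4})D$ of $\theta-Du_F$. That point lies within $D_F-D$ of the boundary of the cone. Thus some wall is within $O(h^{1/4})D$ of $\hat\theta$.

By Lemma 10, every wall other than $F$ is at distance at least $(\kappa-O(h^{1/4}))D$ from $\hat\theta$. For small $h$, it follows that $G=F$. By Cauchy–Schwarz,
$$D_F\le|\langle u_G,\tilde\theta-\theta\rangle|=\big|\sqrt{1-h}\,\langle u_G,\xi\rangle+\sqrt{h\rho_F}\,\zeta\big|\le R\sqrt{1-h+h\rho_F},$$
which proves (6).

The event $\{R\ge r\}$ has exponent $r^2/2$. By (5) and (6),
$$\frac1{e(\theta)}\le\max_F\frac{2(1-h+h\rho_F)}{D_F^2}\le\frac{1-h}{e_w(\theta)}+\frac h{\bar e(\theta)}.$$

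This policy dominates $w$ unless $e_w=\bar e$ everywhere. Conversely, a policy dominating $w$ has a positive exponent everywhere, so the upper bound rules it out when $e_w=\bar e$. ∎

### D.2 Proof of Theorem 8

Let $P=\operatorname{conv}\mathcal X$, and let $u_1,\dots,u_m$ be its distinct unit edge directions, up to sign. Every wall is the unique nearest facet for some $\theta\in\Theta$. So by Theorem 7, (4) and (5), the design $w$ is admissible if and only if
$$|\langle u_j,x\rangle|\le1\qquad\text{for all }j\text{ and all }x\in P.\tag{7}$$
The boxes in the theorem satisfy (7). Conversely, suppose that (7) holds. Since $\sum_xw_x\langle u_j,x\rangle^2=1$, the quantity $\sigma_j(x)=\langle u_j,x\rangle$ equals $\pm1$ on the support of $w$.

**The polytope is a zonotope.** Fix a support point $x$. If three edge directions lay in one plane, the vectors $\sigma_j(x)u_j$ would be three distinct points of a circle on the line $\{\langle\cdot,x\rangle=1\}$. This is impossible. Hence every two-dimensional face of $P$ is a parallelogram.

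A polytope whose two-dimensional faces are all centrally symmetric is a Minkowski sum of segments (Ziegler, 1995, Section 7.3). Therefore
$$P=\Big\{x_0+\sum_jt_jr_ju_j:\ t\in[-1,1]^m\Big\}\qquad\text{for some }x_0\text{ and some }r_j>0.$$

**The directions are orthogonal.** By (7), a support point $x$ maximizes each functional $\langle\sigma_j(x)u_j,\cdot\rangle$ over $P$. In any representation of $x$, this forces $t_j=\sigma_j(x)$ for all $j$. It then forces
$$\sigma_j(x)\sigma_l(x)\langle u_j,u_l\rangle\ge0\qquad\text{for all }j,l.$$
For $j\ne l$, we have $\sum_xw_x\sigma_j(x)\sigma_l(x)=\langle u_j,u_l\rangle\in(-1,1)$. So $\sigma_j\sigma_l$ takes both signs on the support, and $\langle u_j,u_l\rangle=0$.

**The position of the box.** Since $\mathcal X$ spans $\mathbb R^d$, we have $m\in\{d-1,d\}$. If $m=d-1$, complete the $u_j$ to an orthonormal basis. The added coordinate is constant on $P$, and $M_w=I$ makes that constant $\pm1$.

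In either case, $P$ is now an axis-parallel box inside $[-1,1]^d$, and $w$ is supported on $\{\pm1\}^d$. Because $M_w=I$, at most one coordinate is constant on the support. Every other coordinate takes both signs, so its range on $P$ is $[-1,1]$. Reordering the coordinates and flipping a sign gives the stated form. ∎
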